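# Linear SARSA and Q-Learning: Exact Step-Size and Exploration Thresholds for Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the weights of SARSA and Q-learning with linear function approximation stay bounded when the algorithms are run unmodified: on one trajectory, revising the policy at every step, with no projection and no smoothing of the policy. For SARSA we find an explicit step-size $\alpha_*(\gamma)$, depending only on the discount factor $\gamma$, below which the weights are bounded on *every* trajectory of every finite problem, whatever the policy. Above $\alpha_*(\gamma)$ they can diverge even under a fixed policy. With sufficient exploration we also obtain the rate of approach to a bounded region and the optimal radius of that region.

For $\varepsilon$-greedy Q-learning with $|\mathcal A|$ actions and diminishing step-sizes, the weights are almost surely bounded on all finite problems if and only if $1-\varepsilon+\varepsilon/|\mathcal A|\ge\gamma^2$.

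## 1 Introduction

SARSA and Q-learning with linear function approximation update a weight vector by

$$\theta_{t+1}=\theta_t+\alpha_t\delta_t\phi_t,\qquad \delta_t=r_t+\gamma m_t-\langle\phi_t,\theta_t\rangle. \tag{1}$$

Here $\phi_t\in\mathbb R^d$ is the feature vector of the current state-action pair, $r_t$ is the reward, and $m_t$ estimates the value of the next state. Actions are chosen using the current weights, most often $\varepsilon$-greedily. The law of the data therefore depends on the iterate, and does so discontinuously.

Convergence cannot be expected in general. SARSA can oscillate forever [4], and Q-learning can diverge under a fixed behaviour policy [2]. The basic question is whether the weights remain bounded.

The behaviour of linear SARSA appears in Sutton's list of open questions [16]. Gordon [5] proved boundedness when the policy is frozen during each episode. Zhang et al. [18] pose the size of the limiting region and the speed of approach as an open problem, and treat a projected algorithm with Lipschitz policies. For Q-learning, Meyn [11] and Liu et al. [8] proved boundedness for smoothed versions of the $\varepsilon$-greedy policy. To our knowledge, the question has remained open for the unmodified algorithms.

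**Motivation and Contribution:** Lakshminarayanan and Szepesvári [6] analyse linear stochastic approximation with i.i.d. data by changing basis so that the update becomes a contraction. They then ask when one step-size, computed from a bound on the data, serves a whole class of problems.

We ask this question for the class of *all trajectories*. Our potential can also be read as a change of basis, one that moves with the current feature vector. A bound that holds for every trajectory is unaffected by how the policy depends on the weights. The results are the following.

- **Pathwise Stability** (Section 4): With non-increasing step-sizes below an explicit $\alpha_*(\gamma)$, SARSA obeys a deterministic bound. No exploration, ergodicity or linear independence of features is needed. The threshold $\alpha_*(\gamma)$ is exact for every $\gamma$.
- **Rate and Radius** (Section 5): With exploration, both algorithms approach an explicit ball at an explicit rate, provided that Q-learning is greedy often enough. For SARSA the limiting radius is optimal, including its constant.
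- **Exploration Threshold** (Section 5): We determine exactly which $\varepsilon$ make $\varepsilon$-greedy Q-learning stable on all finite problems.

## 2 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm. For a subspace $V$, $\Pi_V$ is the orthogonal projection onto $V$, and $\operatorname{dist}(x,V)$ is the distance from $x$ to $V$.

**Definition 1.** For $\gamma\in(0,1)$, let $c=\min\{1,\gamma(1+3\gamma)/(1+\gamma)\}$ and

$$\alpha_*(\gamma)=\begin{cases}\dfrac{2}{1+3\gamma}, & \gamma\le 1/\sqrt3,\\[3mm] \dfrac{2}{1+\sqrt{(1+3\gamma^2)/(1-\gamma^2)}}, & \gamma\ge 1/\sqrt3.\end{cases}$$

In both cases $c\,\alpha_*(\gamma)<1$.

**Definition 2.** Given $\|\phi_t\|\le1$ and $\alpha_t<\alpha_*(\gamma)$, the *moving norm* at time $t$ is defined by

$$\|x\|_t^2=\frac{\|x\|^2-c\alpha_t\langle\phi_t,x\rangle^2}{1-c\alpha_t}.$$

Its inner product, projections and distances are denoted by $\langle\cdot,\cdot\rangle_t$, $\Pi_V^t$ and $\operatorname{dist}_t$.

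**Definition 3.** Let $\Phi\ne\{0\}$ be a nonempty finite subset of the unit ball. Let $\mathcal V$ be the family of subspaces spanned by subsets of $\Phi$, including $\{0\}$. The *separation* of $\Phi$ is

$$\nu=\min\{\operatorname{dist}(\phi,V):V\in\mathcal V,\ \phi\in\Phi\setminus V\}\in(0,1].$$

## 3 Problem Setup

An agent generates a trajectory $s_0,a_0,r_0,s_1,\dots$ in a Markov decision process (MDP) with a finite action set $\mathcal A$. We put $\phi_t=\phi(s_t,a_t)$ and $u_t=\langle\phi_t,\theta_t\rangle$. Terminal states, if any, have feature $0$. The initial vector $\theta_0$ is deterministic. The two instances of (1) are

$$\text{SARSA:}\quad m_t=\langle\phi_{t+1},\theta_t\rangle,\qquad\qquad \text{Q-learning:}\quad m_t=\max_a\langle\phi(s_{t+1},a),\theta_t\rangle .$$

In SARSA, actions may be chosen by any rule. Under a fixed policy it is TD(0).

In Q-learning, $a_t$ is uniform on $\mathcal A$ with probability $\varepsilon\in(0,1]$, and otherwise maximizes $\langle\phi(s_t,\cdot),\theta_t\rangle$, with ties broken arbitrarily. A greedy action is thus taken with probability at least

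$$p=1-\varepsilon+\varepsilon/|\mathcal A|.$$

The following is assumed throughout.

**Assumption 1.**
1. $\gamma\in(0,1)$, $\|\phi(s,a)\|\le1$ and $|r_t|\le R$.
2. The step-sizes are positive and non-increasing.

We call the step-sizes *diminishing* if they are also deterministic, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. We write $\mathbf E_t$ for expectation given the history up to and including $(s_t,a_t)$. This history determines $\theta_t$.

**Performance Metric:** We bound $\|\theta_t\|$ on every path, in mean square, or almost surely.

## 4 Main Results and Discussion

This section concerns SARSA. All proofs are in Appendix B. The first result says that, apart from the reward, each update is non-expansive in the moving norm.

**Lemma 1.** Let $\alpha_0\le\bar\alpha<\alpha_*(\gamma)$. There are $\kappa,C>0$, depending only on $\gamma$ and $\bar\alpha$, such that a SARSA step from any $\theta_t$, with any real reward $r_t$, satisfies

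$$\|\theta_{t+1}\|_{t+1}^2\le\|\theta_t\|_t^2-\kappa\alpha_t\,(u_t^2+u_{t+1}^2+\delta_t^2)+C\alpha_tr_t^2 .$$

**Theorem 1.** Let $\alpha_0\le\bar\alpha<\alpha_*(\gamma)$, and let the features lie in a finite set $\Phi$ with separation $\nu$. There is a constant $L$, depending only on $\gamma$ and $\bar\alpha$, such that for every sequence of states, actions and rewards, SARSA satisfies

$$\sup_{t\ge0}\|\theta_t\|^2\le\frac{\|\theta_0\|^2}{1-c\bar\alpha}+\Big(\frac L\nu\Big)^{2d}R^2 .$$

**Theorem 2 (Lower Bound).** Let $\gamma\in(0,1)$ and $\alpha>\alpha_*(\gamma)$. There is a finite MDP with one action, zero rewards, an irreducible aperiodic transition matrix and features in $\mathbb R^2$, on which SARSA with constant step-size $\alpha$ satisfies $\|\theta_t\|\to\infty$ almost surely, for every $\theta_0$ outside a line.

**Role of the moving norm:** The norm comes from the change of basis $(I-c\alpha_t\phi_t\phi_t^\top)^{1/2}$, up to a scalar. The basis in [6] depends on the mean update matrix, which in control changes with the policy. Ours uses only the fact that the feature in the target at time $t$ is the feature updated at time $t+1$.

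**Role of finiteness:** Lemma 1 alone allows the rewards to push $\theta_t$ outwards along directions that are rarely visited. Theorem 1 rules out this drift with a potential built from the subspaces in $\mathcal V$.

**Size of the threshold:** We have $\alpha_*(0.9)\approx0.38$, $\alpha_*(0.99)\approx0.13$, and $\alpha_*(\gamma)\sim\sqrt{2(1-\gamma)}$ as $\gamma\to1$. No mixing time or eigenvalue enters. Since Theorem 1 is pathwise, the step-sizes may also be reduced in response to the data, as in the halving rule of [6].

**Trajectories versus replay:** For i.i.d. transitions from a stationary law and zero rewards, expanding (1) gives

$$\mathbf E\|\theta_{t+1}\|^2\le\mathbf E\|\theta_t\|^2-\alpha\,\mathbf E[(1-\gamma^2)u_t^2+(1-\alpha)\delta_t^2].$$

So every $\alpha\le1$ is safe in that setting (compare [7]). Theorem 2 shows that this fails on a trajectory as soon as $\gamma>1/3$.

## 5 Bounds under Exploration

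The radius in Theorem 1 covers adversarial trajectories and can be large. It improves when all directions are visited.

**Assumption 2.** There are $n\ge1$ and $\mu>0$ such that, almost surely, $\mathbf E_t\big[\frac1n\sum_{j=1}^n\phi_{t+j}\phi_{t+j}^\top\big]\succeq\mu I$ for all $t$.

This holds in any finite communicating MDP whose features span $\mathbb R^d$, provided all action probabilities are bounded away from zero. If the features span a smaller space, one restricts to it, since the orthogonal component of $\theta_t$ never changes.

Put $\rho=\gamma$ for SARSA and $\rho=\gamma/\sqrt p$ for Q-learning.

**Theorem 3.** Let Assumption 2 hold and let $\rho<1$. The state space may be infinite.

(a) Put $g=1-\rho^2$. For a constant step-size $\alpha\le\sqrt g/4$, with $\Gamma=1/g+n^2\alpha^2$,

$$\mathbf E\|\theta_t\|^2\le2\exp\Big(-\frac{\alpha\mu t}{4\Gamma}\Big)\|\theta_0\|^2+\frac{22\,\Gamma R^2}{g\mu}\qquad\text{for all }t\ge0 .$$

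(b) For diminishing step-sizes, almost surely,

$$\limsup_{t\to\infty}\|\theta_t\|\le\frac{R}{(1-\rho)\sqrt\mu}.$$

To see that these bounds are tight for SARSA, take one state, one action, the scalar feature $\sqrt\mu$ and reward $R$. The iterate approaches $R/((1-\gamma)\sqrt\mu)$, with contraction factor $1-\alpha_t\mu(1-\gamma)$. Thus (b) is attained. When $n\alpha\le g^{-1/2}$, the rate and radius in (a) are optimal up to absolute constants.

The next theorem shows that the restriction on $\rho$ is inherent to Q-learning.

**Theorem 4.** Fix $\gamma$, $\varepsilon\in(0,1]$, $|\mathcal A|\ge2$ and diminishing step-sizes.

(a) If $p\ge\gamma^2$, then Q-learning satisfies $\sup_t\|\theta_t\|<\infty$ almost surely, for every finite MDP, every feature map and every $\theta_0$.

(b) If $p<\gamma^2$, there is a finite communicating MDP with $d=1$ on which $\theta_t\to\infty$ almost surely from every $\theta_0$.

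The stable range is therefore exactly $\varepsilon\le(1-\gamma^2)\,|\mathcal A|/(|\mathcal A|-1)$.

## 6 Related Work

We begin with the sources of our techniques, and then compare results in reinforcement learning.

**Worst-case analysis:** Schapire and Warmuth [14] telescope a squared distance along an arbitrary sequence to bound the prediction loss of a modified TD algorithm. Lemma 1 is an inequality of this kind for the unmodified update, over its full range of step-sizes.

**Products of projections:** When $\gamma=0$, (1) is a relaxed projection onto a hyperplane. Aharoni et al. [1] and Meshulam [10] showed that projections onto finitely many affine subspaces, taken in any order, stay bounded. Theorem 1 is an analogue for bootstrapped updates. The idea of working through the spanned subspaces by dimension comes from that literature.

**Policy evaluation:** Standard finite-time analyses of TD(0) on a trajectory use a projection [3], a step-size restricted by the mixing time [15], or the discarding of samples [13]. Theorems 1 and 2 identify the step-sizes that are stable without any of these devices.

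**Control:** Convergence of SARSA to a point is known for policies with a sufficiently small Lipschitz constant [9, 19]. Table 1 lists the closest results on boundedness.

| Work | Algorithm | Policy | Conditions |
|---|---|---|---|
| [5] | SARSA | frozen within episodes | episodic task, diminishing steps |
| [18] | projected SARSA | Lipschitz in $\theta$ | ergodicity |
| Theorem 1 | SARSA | arbitrary | $\alpha_0<\alpha_*(\gamma)$, exact threshold |
| [11], [8] | Q-learning | smoothed $\varepsilon$-greedy | ergodicity, small $\varepsilon$ |
| Theorem 4 | Q-learning | $\varepsilon$-greedy | $p\ge\gamma^2$, necessary and sufficient |

*Table 1: Boundedness results for control with linear features.*

The range of $\varepsilon$ in [11] is of order $(1-\gamma)^2$, while the exact range for $\varepsilon$-greedy is of order $1-\gamma$. Comparing the second moment of the greedy target with that of the action taken goes back to [9]. The stabilizing effect of nearly greedy behaviour is the insight of [11]. Our example for Theorem 4(b) chains together copies of the growing-feature transition of [17].

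## 7 Conclusion

A change of basis that follows the trajectory gives exact stability thresholds for the step-size of SARSA and for the exploration rate of Q-learning. The results concern boundedness, and make no claim about the quality of the learned policy. We have not treated eligibility traces, the endpoint $\alpha=\alpha_*(\gamma)$, or the largest safe constant step-size for Q-learning.

## Appendix A: Linear Algebra Preliminaries

We will use the following identity, for $\|\phi\|\le 1$ and $a\in[0,1)$:

$$\frac{\|x\|^2-a\langle\phi,x\rangle^2}{1-a}=\langle\phi,x\rangle^2+\frac{\|x\|^2-\langle\phi,x\rangle^2}{1-a}. \tag{2}$$

It shows that the left side is non-decreasing in $a$.

**Lemma 2.** Let $\alpha_t\le\bar\alpha<\alpha_*(\gamma)$ and $\beta=1/(1-c\bar\alpha)$. For every $x$ and every subspace $V$:

(a) $\|x\|^2\le\|x\|_t^2\le\|x\|^2/(1-c\alpha_t)\le\beta\|x\|^2$.

(b) $\operatorname{dist}_t(x,V)^2\le\operatorname{dist}(x,V)^2/(1-c\alpha_t)$, with equality if $\phi_t\in V$.

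(c) $\|\Pi_V^tx\|_t\le\beta\big(\|\Pi_Vx\|+\alpha_t|\langle\phi_t,x\rangle|\big)$ and $\|\Pi_Vx\|\le\sqrt\beta\,\|\Pi^t_Vx\|_t+\alpha_t|\langle\phi_t,x\rangle|$.

*Proof.* Part (a) follows from (2), and it gives the inequality in (b). We have

$$(1-c\alpha_t)\langle x,y\rangle_t=\langle x,y\rangle-c\alpha_t\langle\phi_t,x\rangle\langle\phi_t,y\rangle .$$

If $\phi_t\in V$, then $V$ and $V^\perp$ are orthogonal in both inner products, and $\|y\|_t^2=\|y\|^2/(1-c\alpha_t)$ on $V^\perp$. This gives equality in (b).

For (c), maximize $\langle x,y\rangle_t$ over $y\in V$ with $\|y\|_t\le1$, and maximize $\langle x,y\rangle$ over $y\in V$ with $\|y\|\le1$. In each case use the displayed identity, part (a) and $c\le1$. ∎

## Appendix B: Proofs

### B.1 Pathwise Analysis of SARSA

**Proof of Lemma 1.** Write $\alpha,u,u',\delta,r$ for $\alpha_t,u_t,u_{t+1},\delta_t,r_t$. Put $k=\langle\phi_t,\phi_{t+1}\rangle\in[-1,1]$ and $h=1+\gamma\alpha k$. Since $u'=m_t+\alpha k\delta$,

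$$u=\gamma u'-h\delta+r. \tag{3}$$

Expanding (1) gives

$$\|\theta_{t+1}\|^2-\|\theta_t\|^2=\alpha\,(2u\delta+\alpha\|\phi_t\|^2\delta^2). \tag{4}$$

Hence, with $G=c(u'^2-u^2)-2u\delta-\alpha\delta^2$,

$$\|\theta_{t+1}\|^2-c\alpha u'^2\le\|\theta_t\|^2-c\alpha u^2-\alpha G. \tag{5}$$

When $r=0$, substituting (3) turns $G$ into the quadratic form

$$G_0=c(1-\gamma^2)u'^2+2\gamma(ch-1)u'\delta+(2h-ch^2-\alpha)\delta^2. \tag{6}$$

Its determinant is $(1-\gamma^2)(1-c\alpha)-(ch-1)^2$, which is at least

$$\Delta(\alpha):=(1-\gamma^2)(1-c\alpha)-(1-c+c\gamma\alpha)^2 .$$

The function $\Delta$ is strictly decreasing on $[0,\infty)$, and $\Delta(\alpha_*)=0$. Indeed, for $\gamma\le1/\sqrt3$ both of its terms equal $(1-\gamma)^2$ at $\alpha_*$. For $\gamma\ge1/\sqrt3$ we have $c=1$, and $\alpha_*$ is the positive root of $(1-\gamma^2)(1-\alpha)=\gamma^2\alpha^2$.

So $G_0$ has a positive first coefficient, bounded coefficients, and determinant at least $\Delta(\bar\alpha)>0$. It follows that $G_0\ge\kappa_0(u'^2+\delta^2)$ for some $\kappa_0(\gamma,\bar\alpha)>0$.

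For general $r$, (3) gives $G=G_0+O(|r|(|u'|+|\delta|+|r|))$ and $u^2=O(u'^2+\delta^2+r^2)$, with absolute constants. By Young's inequality,

$$G\ge\kappa(u^2+u'^2+\delta^2)-C_0r^2$$

for suitable $\kappa,C_0>0$. Insert this in (5) and divide by $1-c\alpha\in[1/\beta,1]$. By (2) and $\alpha_{t+1}\le\alpha$, the resulting left side is at least $\|\theta_{t+1}\|_{t+1}^2$. The lemma follows with $C=\beta C_0$. ∎

**Proof of Theorem 1.** If $R=0$, Lemmas 1 and 2(a) suffice. Let $R>0$, put $b_k=R^2(L/\nu)^{2k}$ with $L\ge1$ to be chosen, and define

$$\Psi_t=\max_{V\in\mathcal V}\big\{\operatorname{dist}_t(\theta_t,V)^2+b_{\dim V}\big\}.$$

Then $\|\theta_t\|^2\le\Psi_t$ and $\Psi_0\le\beta\|\theta_0\|^2+b_d$. It is therefore enough to prove that $\Psi_{t+1}\le\Psi_t$.

Suppose instead that $\Psi_{t+1}>\Psi_t$. Let $V$ attain the maximum at time $t+1$, and put $b=b_{\dim V}\ge R^2$. Then

$$\operatorname{dist}_{t+1}(\theta_{t+1},V)>\operatorname{dist}_t(\theta_t,V). \tag{7}$$

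Below, $\lesssim$ hides constants that depend only on $\gamma$ and $\bar\alpha$, and not on $L$.

*Step 1: $\phi_t\notin V$.* Otherwise $\operatorname{dist}(\theta_{t+1},V)=\operatorname{dist}(\theta_t,V)$. Lemma 2(b) and $\alpha_{t+1}\le\alpha_t$ would then contradict (7).

*Step 2: the update is short.* We have $\|\theta_{t+1}\|_{t+1}^2+b\ge\Psi_{t+1}>\Psi_t\ge\|\theta_t\|_t^2$. Lemma 1 gives $\alpha_t(u_t^2+u_{t+1}^2+\delta_t^2)\lesssim b$. As $\alpha_t<2$,

$$\alpha_t(|u_t|+|u_{t+1}|+|\delta_t|)\lesssim\sqrt b. \tag{8}$$

In particular $\|\theta_{t+1}-\theta_t\|\lesssim\sqrt b$.

*Step 3: the component in $V$ is small.* Comparing $V$ with $\{0\}$ in the maximum at time $t+1$ gives $\|\Pi_V^{t+1}\theta_{t+1}\|_{t+1}^2\le b$. By Lemma 2(c) and (8), $\|\Pi_V\theta_{t+1}\|\lesssim\sqrt b$, and so $\|\Pi_V\theta_t\|\lesssim\sqrt b$. By Lemma 2 and (8) again, the vector $e=\Pi_V^t\theta_t$ satisfies $\|e\|\lesssim\sqrt b$.

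*Step 4: the prediction is small.* The move from $\theta_t-e$ to $\theta_{t+1}-e$ is a SARSA step with the same features and with reward

$$\tilde r=r_t+\langle\gamma\phi_{t+1}-\phi_t,e\rangle,\qquad|\tilde r|\lesssim\sqrt b.$$

Applying Lemma 1 to this step,

$$\operatorname{dist}_{t+1}(\theta_{t+1},V)^2\le\|\theta_{t+1}-e\|_{t+1}^2\le\operatorname{dist}_t(\theta_t,V)^2-\kappa\alpha_t(u_t-\langle\phi_t,e\rangle)^2+C\alpha_t\tilde r^2 .$$

With (7), this forces $|u_t|\lesssim\sqrt b$. By Step 2, also $|\langle\phi_t,\theta_{t+1}\rangle|\lesssim\sqrt b$.

*Step 5: a larger subspace does better.* Let $V'=V+\operatorname{span}(\phi_t)\in\mathcal V$. It is the orthogonal sum of $V$ and the line through the unit vector $(\phi_t-\Pi_V\phi_t)/\operatorname{dist}(\phi_t,V)$. Steps 3 and 4 give $\|\Pi_{V'}\theta_{t+1}\|\lesssim\sqrt b/\nu$. Comparing $V$ with $V'$ in the maximum at time $t+1$, and using Lemma 2(c) and (8),

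$$b\,(L^2/\nu^2-1)\le\operatorname{dist}_{t+1}(\theta_{t+1},V)^2-\operatorname{dist}_{t+1}(\theta_{t+1},V')^2\le\|\Pi_{V'}^{t+1}\theta_{t+1}\|_{t+1}^2\lesssim b/\nu^2 .$$

Since $\nu\le1$, we get $L^2\lesssim1$. This is a contradiction once $L$ is large enough in terms of $\gamma$ and $\bar\alpha$. ∎

**Proof of Theorem 2.** With zero rewards, scaling the features by $\sqrt{\alpha'/\alpha}\le1$ has the same effect as using step-size $\alpha'$. We may therefore replace $\alpha$ by any value in $(\alpha_*,\alpha]$. Since $\gamma\alpha_*<1$, we may assume that $\gamma\alpha<1$ and $\gamma\alpha\ne1-\gamma^2$.

*Step 1: a scalar sequence with positive gain.* We find numbers $u_1,\dots,u_N$ and signs $k_1,\dots,k_{N-1}$ such that, with

$$\delta_t=\frac{\gamma u_{t+1}-u_t}{1+\gamma\alpha k_t}\quad(t<N),\qquad\delta_N=-u_N,$$

we have

$$\sum_{t=1}^N(2u_t\delta_t+\alpha\delta_t^2)>0. \tag{9}$$

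If $\gamma\le1/\sqrt3$, take $u_t=(-1)^t$ and $k_t=-1$. Each term with $t<N$ equals $D(\alpha D-2)$, where $D=(1+\gamma)/(1-\gamma\alpha)$. This is positive because $\alpha>2/(1+3\gamma)$. The last term is $\alpha-2$, so (9) holds for large $N$.

If $\gamma>1/\sqrt3$, then $c=1$. Put $\tau=(1-\gamma^2)/(\gamma^2\alpha)$. Since

$$\Delta\big((1-\gamma)/\gamma\big)=(1-\gamma)(3\gamma^2-1)/\gamma>0,$$

we have $\gamma\alpha>\gamma\alpha_*>1-\gamma$. Together with our assumptions on $\alpha$, this gives

$$0<|1/\gamma-\tau|<1<1/\gamma+\tau.$$

Set $u_1=1$ and $u_{t+1}=u_t/(1/\gamma+k_t\tau)$, where $k_t=1$ if $|u_t|\ge1$ and $k_t=-1$ otherwise. Then $|u_t|$ stays in a compact subinterval of $(0,\infty)$, and $\delta_t=-k_t\tau u_{t+1}$ for $t<N$. Substituting in (6),

$$2u_t\delta_t+\alpha\delta_t^2=u_{t+1}^2-u_t^2-\frac{\tau^2\Delta(\alpha)}{1-\gamma^2}\,u_{t+1}^2\qquad(t<N).$$

As $\Delta(\alpha)<0$, the sum in (9) grows linearly in $N$. Fix $N$ for which it is positive.

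*Step 2: realization by features.* Choose signs $\sigma_t$ with $\sigma_t\sigma_{t+1}=k_t$. Define $x_1=0$, $x_{t+1}=x_t+\alpha\sigma_t\delta_t$ and $z_t=u_t-\sigma_tx_t$. For small $\eta>0$, run SARSA with zero rewards from $\theta_1=(0,1/\eta)$ on the features

$$\phi_t=\big(\sigma_t\sqrt{1-\eta^2z_t^2},\ \eta z_t\big)\quad(1\le t\le N),\qquad\phi_{N+1}=0 .$$

Write $\theta_t=(x_t^\eta,\ 1/\eta+\eta y_t^\eta)$. Then

$$\langle\phi_j,\theta_t\rangle=\sigma_j\sqrt{1-\eta^2z_j^2}\;x_t^\eta+z_j+\eta^2z_jy_t^\eta ,$$

so the recursion for $(x_t^\eta,y_t^\eta)$ extends continuously to $\eta=0$.

At $\eta=0$, induction gives $x_t^0=x_t$. Indeed, the prediction at time $t$ is then $\sigma_tx_t+z_t=u_t$. The error in (1) is $\gamma(u_{t+1}-\alpha k_t\delta_t)-u_t=\delta_t$ for $t<N$, and $-u_N$ for $t=N$.

By (4), $\|\theta_{N+1}\|^2-\|\theta_1\|^2$ tends to $\alpha$ times the sum in (9) as $\eta\to0$. Fix $\eta$ for which this difference is positive. The $N$ updates then form a linear map $H$ with $\|Hv\|=\Lambda\|v\|$, where $v=\theta_1$ and $\Lambda>1$.

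*Step 3: closing the cycle.* Let $O$ be an orthogonal reflection with $Hv=\Lambda Ov$. Take a directed cycle of $2N+2$ states with features

$$0,\phi_1,\dots,\phi_N,\ 0,O\phi_1,\dots,O\phi_N.$$

Start at the first state, and give it a self-loop of probability $1/2$. The chain is irreducible and aperiodic, and the self-loop causes no update.

One tour applies $(OHO)H$, which maps $v$ to $\Lambda^2v$. If $\theta_0$ is not orthogonal to a corresponding left eigenvector, the norm at the ends of tours tends to infinity. A tour has only $2N$ non-trivial updates, each of norm at most $1+2\alpha$. Hence $\|\theta_t\|\to\infty$. ∎

### B.2 Analysis under Exploration

Here we use the moving norm with $c$ replaced by $1$. For $\alpha_t<1$, put

$$W_t=\frac{\|\theta_t\|^2-\alpha_tu_t^2}{1-\alpha_t},\qquad \hat\alpha_t=\frac{\alpha_t}{1-\alpha_t},$$

so that $\|\theta_t\|^2\le W_t\le\|\theta_t\|^2/(1-\alpha_t)$. Equation (4) holds for both algorithms, and $2u_t\delta_t=(r_t+\gamma m_t)^2-u_t^2-\delta_t^2$. With (2), this gives

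$$W_{t+1}\le W_t+\hat\alpha_t\big[(r_t+\gamma m_t)^2-u_{t+1}^2-(1-\alpha_t)\delta_t^2\big]. \tag{10}$$

Let $m_t^+$ be $m_t$ with $\theta_{t+1}$ in place of $\theta_t$. For SARSA, $u_{t+1}=m_t^+$. For Q-learning, $u_{t+1}=m_t^+$ whenever $a_{t+1}$ is greedy, which has probability at least $p$ given everything before $a_{t+1}$ is drawn. In both cases,

$$|m_t-m_t^+|\le\alpha_t|\delta_t|,\qquad\gamma^2\,\mathbf E_t(m_t^+)^2\le\rho^2\,\mathbf E_tu_{t+1}^2. \tag{11}$$

**Proof of Theorem 3(a).** By (11) and the Cauchy–Schwarz inequality with weights $g/4$, $1-g/2$, $g/4$,

$$(r_t+\gamma m_t)^2\le\frac{4R^2}g+\frac{\gamma^2(m_t^+)^2}{1-g/2}+\frac{4\alpha^2\delta_t^2}g .$$

We have $\rho^2/(1-g/2)\le1-g/2$ and $1-\alpha-4\alpha^2/g\ge1/2$. Put $D_t=(gu_{t+1}^2+\delta_t^2)/2$. Then (10) and (11) yield

$$\mathbf E_tW_{t+1}\le W_t+\hat\alpha\,(4R^2/g-\mathbf E_tD_t). \tag{12}$$

For $1\le j\le n$,

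$$\langle\phi_{t+j},\theta_t\rangle^2\le2u_{t+j}^2+2\|\theta_{t+j}-\theta_t\|^2\le2u_{t+j}^2+2n\alpha^2\sum_{i=0}^{n-1}\delta_{t+i}^2 .$$

Summing over $j$ and using Assumption 2 gives $n\mu\|\theta_t\|^2\le4\Gamma\,\mathbf E_t\sum_{i=0}^{n-1}D_{t+i}$. Now sum (12) over $n$ steps and use $\hat\alpha\|\theta_t\|^2\ge\alpha W_t$:

$$\mathbf EW_{t+n}\le(1-\lambda)\,\mathbf EW_t+\lambda w,\qquad\lambda=\frac{\alpha n\mu}{4\Gamma},\quad w=\frac{16\,\Gamma R^2}{(1-\alpha)g\mu}.$$

Here $\lambda\le1/8$, because $\mu\le1$ and $\Gamma\ge2n\alpha$. For $j<n$, (12) gives $\mathbf EW_j\le W_0+\lambda w$. Therefore $\mathbf EW_t\le(1-\lambda)^{\lfloor t/n\rfloor}W_0+w$ for all $t$. The claim follows from $\alpha\le1/4$ and $\frac43e^{1/8}<2$. ∎

For the remaining results the step-sizes are diminishing. We fix a window length $n$ and consider only times with $\alpha_t\le1/2$. Constants in $O(\cdot)$ are deterministic and independent of $t$. Put $\omega_t=\alpha_t^2+\alpha_t-\alpha_{t+n}$, which is summable. Since $|\delta_j|\le R+2\|\theta_j\|$, for $t\le j\le t+n$ we have

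$$\|\theta_j-\theta_t\|=O(\alpha_t)(1+\|\theta_t\|),\qquad W_j-\|\theta_t\|^2=O(\alpha_t)(1+W_t),\qquad\hat\alpha_j-\alpha_t=O(\omega_t). \tag{13}$$

**Lemma 3.** Suppose that, for some $\lambda>0$, some $w\ge0$ and all large $t$,

$$\mathbf E_tW_{t+n}\le W_t-\lambda\alpha_t(W_t-w)+O(\omega_t)(1+W_t).$$

Then $\limsup\|\theta_t\|^2\le w$ almost surely.

*Proof.* We use the Robbins–Siegmund theorem [12]: if $X_k,Y_k\ge0$ are adapted and $\mathbf E_kX_{k+1}\le(1+e_k)X_k+e_k-Y_k$ with deterministic summable $e_k\ge0$, then almost surely $X_k$ converges and $\sum Y_k<\infty$.

Let $f(x)=\max(x-w,0)^2$. Then $f'\ge0$, $f'(x)(x-w)=2f(x)$, and

$$f(y)\le f(x)+f'(x)(y-x)+(y-x)^2.$$

For $x\ge0$ we also have $f'(x)\le2x$ and $(1+x)^2=O(1+f(x))$. The hypothesis and (13) give

$$\mathbf E_tf(W_{t+n})\le(1+O(\omega_t))f(W_t)+O(\omega_t)-2\lambda\alpha_tf(W_t).$$

Along each residue class modulo $n$, $f(W_t)$ therefore converges and $\sum\alpha_tf(W_t)<\infty$. By monotonicity, $\sum\alpha_t=\infty$ along each class, so the limit is zero. ∎

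**Proof of Theorem 3(b).** In (10), drop the last term and use

$$(r_j+\gamma m_j)^2\le \frac{R^2}{1-\rho}+\frac{\gamma^2m_j^2}{\rho}.$$

By (11), $\gamma^2\mathbf E_jm_j^2\le\rho^2\mathbf E_ju_{j+1}^2+O(\alpha_j)(1+W_j)$. Summing over a window and using (13),

$$\mathbf E_tW_{t+n}\le W_t+\alpha_t\Big[\frac{nR^2}{1-\rho}-(1-\rho)\,\mathbf E_t\sum_{j=1}^n\langle\phi_{t+j},\theta_t\rangle^2\Big]+O(\omega_t)(1+W_t).$$

By Assumption 2 and (13), Lemma 3 applies with $\lambda=n(1-\rho)\mu$ and $w=R^2/((1-\rho)^2\mu)$. ∎

**Proof of Theorem 4(a).** Join $s$ to $s'$ if some action leads from $s$ to $s'$ with positive probability. Every action has probability at least $\varepsilon/|\mathcal A|$, so the trajectory almost surely enters a closed strongly connected class of this graph. It suffices to fix such a class $\mathcal C$ and a time $T$, and to argue conditionally on a history with $s_T\in\mathcal C$.

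After time $T$, only the component of $\theta_t$ in the span of the features of $\mathcal C$ changes or affects the algorithm. We may thus assume that these features span $\mathbb R^d$. Then

$$q(\theta)=\max_{s\in\mathcal C,\,a}|\langle\phi(s,a),\theta\rangle|$$

is a norm. Take $n=|\mathcal C|+1$.

Since $\rho\le1$ and $(r_j+\gamma m_j)^2\le R^2+2R\|\theta_j\|+\gamma^2m_j^2$, equations (10), (11) and (13) give

$$\mathbf E_tW_{t+n}\le W_t+\alpha_t\Big[O(1+\|\theta_t\|)-\mathbf E_t\sum_{j=t}^{t+n-1}\delta_j^2\Big]+O(\omega_t)(1+W_t).$$

A pair attaining $q(\theta_t)$ is visited at some time $j\in[t,t+n-1]$ with conditional probability bounded below by a positive constant. At that time,

$$|\delta_j|\ge(1-\gamma)q(\theta_t)-R-2\|\theta_j-\theta_t\|.$$

By (13), there are constants $c_1,c_2>0$ such that $\mathbf E_t\sum_j\delta_j^2\ge c_1\|\theta_t\|^2-c_2$ for all large $t$. This quadratic term absorbs $O(1+\|\theta_t\|)$ up to an additive constant. Lemma 3 then applies with some $\lambda>0$ and $w<\infty$. ∎

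**Proof of Theorem 4(b).** Choose $\xi$ with $1/\gamma<\xi<1/\sqrt p$. The states are $1,\dots,N$. In state $k$, one action, called *advance*, has feature $f_k=\zeta\xi^k$ and reward $1$. It leads to $k+1$, where state $N+1$ means state $1$. All other actions have feature $0$ and reward $0$, and lead to state $1$. This MDP is communicating.

Define $X=f_k(\gamma f_{k+1}-f_k)$ on the pair $(k,\text{advance})$, with $f_{N+1}=f_1$, and $X=0$ on all other pairs. Consider the irreducible chain of pairs obtained when advance has probability $p$. Its stationary mass at $(k,\text{advance})$ is proportional to $p^k$. The stationary mean of $X$ is therefore a positive multiple of

$$(\gamma\xi-1)\sum_{k=1}^{N-1}(p\xi^2)^k+p^N\xi^N(\gamma\xi-\xi^N)\ \ge\ (\gamma\xi-1)p\xi^2-(p\xi^2)^N .$$

As $p\xi^2<1$, we can fix $N\ge2$ for which this is positive. Since $X$ is proportional to $\zeta^2$, we can then fix $\zeta>0$ so small that all $f_k\le1/2$ and $X-X^2$ has positive stationary mean.

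Consider only times with $\alpha_t\le1$. While $\theta_t\le0$ we have $m_t=0$. Each advance then increases $\theta_t$ by at least $\alpha_tf_1$, and other actions leave it unchanged. Advance has conditional probability at least $\varepsilon/|\mathcal A|$, and $\sum\alpha_t=\infty$. Hence $\theta_t$ almost surely becomes positive.

When $\theta_t>0$, advance is the unique greedy action, and

$$\theta_{t+1}\ge\theta_t(1+\alpha_tX_t)>0,\qquad X_t=X(s_t,a_t).$$

From then on the pairs follow the chain above. As $|X_t|\le1/4$,

$$\log\theta_{t+1}-\log\theta_t\ge\alpha_t(X_t-X_t^2).$$

By the ergodic theorem, the averages of $X_t-X_t^2$ converge almost surely to a positive limit. The weights $\alpha_t$ are non-increasing with infinite sum, so summation by parts gives $\sum\alpha_t(X_t-X_t^2)=+\infty$. Thus $\theta_t\to\infty$. ∎
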